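# The Conjugate Gradient Iteration Count of Hybrid Variational Data Assimilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid variational data assimilation blends a climatological background error covariance with a rank-deficient ensemble covariance. The effect of the ensemble on the minimisation is usually judged by the condition number of the Hessian. In this paper we ask by how much the ensemble can raise the number of conjugate gradient iterations itself. We assume exact arithmetic and no localisation, and count the iterations that guarantee a given relative energy-norm error for every innovation. Under the control variable transformation, if the climatological problem takes $k$ iterations, then the hybrid problem with $m$ members takes at most $D_m(k)$, an explicit integer of order $mk\log k$. The bound is independent of the weight, the tolerance, the dimension and the condition number. It is attained for every $k\ge1$ and $m\ge2$, at every weight and tolerance in $(0,1)$. The result extends to arbitrary positive semidefinite low-rank updates. A rank-one update is known to at most double the number of iterations needed for an exact solution; at any positive tolerance we find that the sharp factor is $\log_2k+O(1)$.

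## 1 Introduction

In incremental variational data assimilation (4D-Var), the initial state of a forecast is found from a sequence of large linear least-squares problems. These are commonly solved by the conjugate gradient (CG) method, after preconditioning with a Control Variable Transformation (CVT). In Hybrid 4D-Var the background error covariance is $B=(1-\beta)B_0+\beta P_f$, where $B_0$ is climatological and $P_f$ is the sample covariance of $m$ ensemble members [1]. Each iteration requires a run of the linearised model and of its adjoint, so it is useful to know how many iterations the ensemble can add.

Previous studies approach this through conditioning. Haben et al. [2] and Tabeart et al. [3] bounded the condition number of the conventional Hessian. Shataer, Lawless and Nichols [4] treated the hybrid Hessian. They found that without preconditioning its condition number diverges as $\beta\to1$, whereas with CVT it stays bounded and often has an interior minimum. In their tests the iteration count followed the condition number, although they caution that clustered eigenvalues can make the latter pessimistic.

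This leaves a question. Suppose that the climatological problem is solved in $k$ iterations, for whatever spectral reason. Does this alone limit the number of iterations for the hybrid problem?

Two extreme cases are understood. If convergence is estimated from a single interval containing the spectrum, each new eigenvalue above the interval costs one further iteration; see Axelsson and Lindskog [5]. If the system is to be solved exactly, the count is the number of distinct eigenvalues. Farrell [6] proved that an update of rank $r$ to a diagonalisable matrix multiplies this number by at most $r+1$, so that a rank-one update at most doubles the number of Krylov iterations. His theorem is the closest to ours. Its refinements [7, 8] also count distinct eigenvalues, and so do not control the work at a positive tolerance. For such tolerances, Campbell et al. [9] and Carr et al. [10] treat a cluster with outliers, with constants depending on the location or conditioning of the outliers. It is also known that CG may have to place several roots in a tight cluster far from the origin [11]. To our knowledge, no bound in terms of $k$ and the rank alone has been given at a positive tolerance.

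In this paper we determine the best such bound, in exact arithmetic and for the worst right-hand side. Since $P_f$ has rank at most $m-1$, Farrell's theorem suggests $mk$. The correct value is
$$
D_m(k)=mk+1+\max_{s\ge0}\,(sk-a_s),\qquad a_0=1,\quad a_{s+1}=\Big\lceil \frac{m}{m-1}\,a_s\Big\rceil ,
$$
which has order $mk\log k$. For a rank-one update, the counts $1,2,3,4,5,\dots$ can become $2,5,9,13,18,\dots$, and no more.

The paper is arranged as follows. In section 2 we formulate the problem. In section 3 we prove upper bounds for the unpreconditioned and preconditioned systems. In section 4 we construct problems that attain the preconditioned bound, and show that the logarithm persists when the condition number is polynomial in $k$. In section 5 we compare CG with a block Krylov routine. Section 6 summarises the results.

## 2 Problem Formulation

### 2.1 Incremental Hybrid 4D-Var and the Hessian Matrices

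We follow the notation of [4]. The matrix $\hat H$ is the generalised observation operator, which includes the linearised model, and $\hat R$ is the observation error covariance. We assume that $\hat H\ne0$ and that $B_0\in\mathbb R^{n,n}$ and $\hat R$ are symmetric positive definite (SPD).

The ensemble covariance is $P_f=X_fX_f^T$, where the $m\ge2$ columns of $X_f$ are the scaled deviations from the ensemble mean. Its rank is at most $m-1$, and every positive semidefinite matrix of rank at most $m-1$ arises in this way.

**Notation 1.** We write $r=m-1$, $G=\hat R^{-1/2}\hat H$, $K=G^TG$ and, for $\beta<1$, $\tau=\beta/(1-\beta)$. The largest eigenvalue of a matrix is $\lambda_1(\cdot)$ and its condition number is $\kappa(\cdot)$.

The unpreconditioned and preconditioned Hessians are
$$
S_{4D}=B^{-1}+K,\qquad S_{P4D}=I_{n+m}+U_h^TKU_h,\qquad U_h=\big[\sqrt{1-\beta}\,B_0^{1/2}\ \ \sqrt\beta\,X_f\big].
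$$
When the first guess is the background, the preconditioned problem is
$$
S_{P4D}\,v=U_h^TG^Td, \tag{1}
$$
where $d$ is the innovation multiplied by $\hat R^{-1/2}$.

### 2.2 The Iteration Count

Throughout, CG is started from zero and run in exact arithmetic. Errors are measured in the energy norm of the system, relative to the initial error. The square of this ratio is the relative excess of the cost function over its minimum.

**Definition 1.** For $0<\epsilon<1$, $N_\beta(\epsilon)$ is the least number of CG iterations that gives relative error at most $\epsilon$ in (1) for every $d$.

**Problem 1.** Given $m,k,\beta$ and $\epsilon$, find the largest value of $N_\beta(\epsilon)$ among all problems with $m$ members and $N_0(\epsilon)\le k$.

The dimension and the sizes of $B_0$ and $P_f$ are unrestricted, so it is not evident that the answer is finite.

## 3 Theory of the Iteration Count of Hybrid 4D-Var

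We first collect some established results. We then prove a bound for general low-rank updates and apply it to the two Hessians in turn.

### 3.1 Eigenvalues and Residual Polynomials

**Notation 2.** For a finite set $\Sigma\subset(0,\infty)$, let
$$
E_j(\Sigma)=\min_{\deg p\le j,\ p(0)=1}\ \max_{\lambda\in\Sigma}|p(\lambda)|,\qquad N(\Sigma,\epsilon)=\min\{j:E_j(\Sigma)\le\epsilon\}.
$$
For an SPD matrix $S$, the symbols $E_j(S)$ and $N(S,\epsilon)$ refer to its spectrum.

The following theorem is due to Greenbaum [12].

**Theorem 1.** *For an SPD system, the largest relative error after $j$ CG iterations, over all right-hand sides in the span of the eigenspaces belonging to a set $\Sigma$ of eigenvalues, is $E_j(\Sigma)$.*

The right-hand sides in (1) fill out the eigenspaces of $S_{P4D}$ with eigenvalues greater than one. If $\Sigma_\beta$ is the set of these eigenvalues, then $N_\beta(\epsilon)=N(\Sigma_\beta,\epsilon)$. Since $U_hU_h^T=B$, for $\beta<1$ the set $\Sigma_\beta$ is the spectrum of
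$$
T_\beta=I+GBG^T\quad\text{restricted to the range of }G. \tag{2}
$$

We also use the standard interlacing results for semidefinite updates [13, section 4.3].

**Theorem 2.** *(a) Let $S,S'$ be symmetric, with $S'-S$ semidefinite of rank at most $r$. An interval containing no eigenvalue of $S$ contains at most $r$ eigenvalues of $S'$. An eigenvalue of $S$ of multiplicity greater than $r$ is an eigenvalue of $S'$.*

*(b) If $z_1<\mu_1<z_2<\dots<z_k<\mu_k$, there is a vector $y$ such that $\operatorname{diag}(z_j)+yy^T$ has eigenvalues $\mu_1,\dots,\mu_k$.*

The next two facts are also classical.

**Lemma 1.** *(a) If $N(\Sigma,\epsilon)=k$, there are $0<z_1\le\dots\le z_k$ such that $p(\lambda)=\prod_j(1-\lambda/z_j)$ satisfies $|p|\le\epsilon$ on $\Sigma$.*

*(b) If $\mathcal X\subset\Sigma$ has $D$ points, then $E_{D-1}(\Sigma)\ge1/\mathcal L(\mathcal X)$, where*
$$
\mathcal L(\mathcal X)=\sum_{x\in\mathcal X}w_x,\qquad w_x=\prod_{y\in\mathcal X\setminus\{x\}}|1-x/y|^{-1}.
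$$

*Proof.* (a) Replacing a factor $1-\lambda\zeta$ by $1-\lambda\max(\operatorname{Re}\zeta,0)$ does not increase its modulus for $\lambda>0$. The degree cannot fall, because $k$ is minimal.

(b) If $\deg p<D$, Lagrange interpolation gives $|p(0)|\le\sum_xw_x|p(x)|$. ∎

### 3.2 Iteration Count after a Low-Rank Update

**Definition 2.** Set $D_0=0$, $\nu_1=1$ and, for $j\ge1$,
$$
D_j=D_{j-1}+\nu_j+r,\qquad \nu_{j+1}=\lceil D_j/j\rceil .
$$
We write $D_m(k)$ for $D_k$ when the dependence on $m=r+1$ is to be shown.

**Lemma 2.** *The sequence $\nu_j$ is nondecreasing. With $h_k=1+\frac12+\dots+\frac1k$,*
$$
k\,(1+rh_k)\le D_m(k)\le mk\,h_k. \tag{3}
$$
*For $k\ge1$, the closed form in section 1 holds. For fixed $m$,*
$$
D_m(k)=\frac{k\log k}{\log(m/(m-1))}+O(k).
$$

*Proof.* Let $x_j=D_j/j$. Then $x_1=m$ and, for $j\ge2$,
$$
x_j-x_{j-1}=\frac{r+\lceil x_{j-1}\rceil-x_{j-1}}{j}\in\Big[\frac rj,\frac mj\Big).
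$$
This proves the monotonicity and (3).

Let $F(k)=mk+1+\max_s(sk-a_s)$, and note that $a_{s+1}-a_s=\lceil a_s/r\rceil$ is nondecreasing. Since $a_s\ge s+1$ with equality at $s=0$, we have $F(1)=m$. Given $j\ge1$, choose $s\ge1$ with $\lceil a_{s-1}/r\rceil\le j<\lceil a_s/r\rceil$. This $s$ is a maximiser for both $j$ and $j+1$, so
$$
F(j)=j(m+s)-(a_s-1),\qquad F(j+1)-F(j)=m+s.
$$
The choice of $s$ also gives $rj<a_s\le mj$. Hence $\lceil F(j)/j\rceil=s+1$, and $F$ satisfies the recurrence for $D_j$.

Finally, $(m/r)^s\le a_s\le m(m/r)^s-r$ by induction, which gives the asymptotic formula. ∎

The sequence $a_s$ is familiar from the Josephus problem [14, section 3.3]. For $m=2$ it is $2^s$, and $D_2(k)=2k+\sum_{j\le k}\lceil\log_2j\rceil$.

We now give the main construction. As in [5], we place a root at each new eigenvalue. The difficulty is that these factors can be very large on the upper part of the old spectrum. We compensate by repeating the $j$th old root $\nu_j$ times.

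**Lemma 3.** *Let $S,S'$ be SPD, with $S'-S$ positive or negative semidefinite of rank at most $r$. Let $k=N(S,\epsilon)$, take $p$ from Lemma 1(a), and put $\mathcal F=\{\lambda>0:|p(\lambda)|\le\epsilon\}$. Then there is a polynomial $Q$ such that:*

- *$Q(0)=1$ and $\deg Q\le D_k$;*
- *$|Q|\le\epsilon$ on $\mathcal F$;*
- *$Q$ vanishes at every eigenvalue of $S'$ in $(z_1,\infty)\setminus\mathcal F$.*

*Moreover, $(0,z_1)\setminus\mathcal F$ lies below the spectrum of $S$ and contains at most $r$ eigenvalues of $S'$.*

*Proof.* Put $f_j(\lambda)=1-\lambda/z_j$ and $z_{k+1}=\infty$. The function $\log|p|$ is concave on each $(z_j,z_{j+1})$. Thus $(z_j,z_{j+1})\setminus\mathcal F$ is an interval, possibly empty, and it contains no eigenvalue of $S$. By Theorem 2(a), the set $\mathcal M_j$ of eigenvalues of $S'$ in it has at most $r$ points. Since $p$ decreases from $1$ to $0$ on $[0,z_1]$, the last assertion follows in the same way.

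Define
$$
Q(\lambda)=\prod_{j=1}^k\Big[f_j(\lambda)^{\nu_j}\prod_{\mu\in\mathcal M_j}(1-\lambda/\mu)\Big].
$$
Its degree is at most $\sum_j(\nu_j+r)=D_k$. It remains to bound $Q$ at a point $\lambda\in\mathcal F$ with $p(\lambda)\ne0$.

Let $\ell_j=\log|f_j(\lambda)|$, so that $\sum_j\ell_j\le\log\epsilon<0$. Let $J$ be the number of roots $z_j<\lambda/2$. Then $J<k$, and
$$
\ell_1\ge\dots\ge\ell_J>0,\qquad \ell_j\le0\quad(j>J).
$$
For $\mu\in\mathcal M_j$, convexity of $\zeta\mapsto|1-\lambda\zeta|$ on $[0,1/z_j]$ gives $|1-\lambda/\mu|\le\max(1,|f_j(\lambda)|)$. Therefore
$$
\log|Q(\lambda)|\le\sum_{j\le J}(\nu_j+r)\ell_j+\sum_{j>J}\nu_j\ell_j .
$$
If $J\ge1$, the two sequences in the first sum are oppositely ordered. Chebyshev's sum inequality gives
$$
\sum_{j\le J}(\nu_j+r)\ell_j\le\frac{D_J}{J}\sum_{j\le J}\ell_j\le\nu_{J+1}\sum_{j\le J}\ell_j .
$$
The second sum is at most $\nu_{J+1}\sum_{j>J}\ell_j$, because $\nu_j$ is nondecreasing and these $\ell_j$ are nonpositive. We conclude that $\log|Q(\lambda)|\le\nu_{J+1}\log\epsilon\le\log\epsilon$. ∎

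**Theorem 3.** *Let $S$ be SPD and let $C$ be positive semidefinite of rank at most $r\ge1$. For every $0<\epsilon<1$,*
$$
N(S+C,\epsilon)\le D_{r+1}\big(N(S,\epsilon)\big).
$$

*Proof.* Apply Lemma 3 with $S'=S+C$. No eigenvalue of $S'$ lies below the spectrum of $S$. Hence each one lies in $\mathcal F$ or is a root of $Q$. ∎

### 3.3 Iteration Count of Unpreconditioned Hybrid 4D-Var

Without preconditioning the ensemble acts as a negative update, and it can create small eigenvalues. The natural reference is the Hessian with the ensemble term deleted, $\bar S=(1-\beta)^{-1}B_0^{-1}+K$.

**Theorem 4.** *Let $0\le\beta<1$, $k=N(\bar S,\epsilon)$ and $\omega=1+\tau\lambda_1(B_0^{-1}P_f)$. Then*
$$
N(S_{4D},\epsilon)\le D_m(k)+rk+k\left\lceil\frac{r\log\big(2k\omega/(1-\epsilon)\big)}{\log(1/\epsilon)}\right\rceil .
$$

*Proof.* The matrix $\bar S-S_{4D}$ is positive semidefinite of rank at most $r$. Also $B\preceq\omega(1-\beta)B_0$, so $S_{4D}\succeq\bar S/\omega$. Apply Lemma 3 to $\bar S$ and $S_{4D}$.

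Let $a$ be the smallest eigenvalue of $\bar S$. If $a<z_1$, then $\epsilon\ge p(a)\ge1-ka/z_1$. In all cases, therefore, $z_1\le ka/(1-\epsilon)$.

For each of the at most $r$ eigenvalues $\mu$ of $S_{4D}$ in $(0,z_1)\setminus\mathcal F$, put
$$
q_\mu(\lambda)=(1-\lambda/\mu)\prod_{j\ge2}f_j(\lambda).
$$
For $\lambda>0$ we have $|1-\lambda/\mu|\le(2z_1/\mu)\max(1,|f_1(\lambda)|)$. On $\mathcal F$ we also have $\max(1,|f_1|)\prod_{j\ge2}|f_j|\le1$. Indeed, this expression equals $|p|$ when $|f_1|\ge1$, and otherwise every $|f_j|\le1$. Since $\mu\ge a/\omega$, it follows that $|q_\mu|\le2k\omega/(1-\epsilon)$ on $\mathcal F$.

Let $l$ be the ceiling in the statement. The polynomial $Q\,p^{\,l}\prod_\mu q_\mu$ has at most the stated degree, equals one at zero, and is bounded by $\epsilon$ on the spectrum of $S_{4D}$. ∎

Since $\kappa(\bar S)\le\kappa(B_0)+\lambda_1(B_0)\lambda_1(K)$, the number $k$ stays bounded as $\beta\to1$. The bound therefore grows only like $\log(1/(1-\beta))$, which is the usual price of small outliers [5].

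### 3.4 Iteration Count of Preconditioned Hybrid 4D-Var with CVT

With CVT the dependence on the weight and on the size of the ensemble covariance disappears.

**Theorem 5.** *For every problem with $m$ members, every $\beta\in[0,1]$ and every $0<\epsilon<1$,*
$$
N_\beta(\epsilon)\le D_m\big(N_0(\epsilon)\big).
$$

*Proof.* For $\beta<1$, equation (2) gives
$$
T_\beta=\bar T_\beta+\beta\,GP_fG^T,\qquad \bar T_\beta=(1-\beta)T_0+\beta I.
$$
Take $p$ from Lemma 1(a) for $T_0$. Its roots are positive, so $p(-\tau)\ge1$. The polynomial
$$
p\Big(\frac{\lambda-\beta}{1-\beta}\Big)\Big/p(-\tau)
$$
then shows that $N(\bar T_\beta,\epsilon)\le N_0(\epsilon)$. We apply Theorem 3 and use that $D_m$ is increasing. For $\beta=1$, the set $\Sigma_1$ has at most $r$ points, so $N_1(\epsilon)\le r$. ∎

In later outer loops the right-hand side may have a component along the unit eigenvalue. Adjoining a unit eigenvalue to $T_\beta$ shows that Theorem 5 also holds when both counts are taken over all right-hand sides.

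## 4 Case Studies for the Preconditioned Problem

In this section we show that Theorem 5 cannot be improved. All the examples have $\hat H=\hat R=I$, so they are 3D-Var problems with $T_\beta=I+B$.

### 4.1 A Small Example

The mechanism is already visible in Theorem 3 with $r=1$ and $k=2$. Let
$$
S=\operatorname{diag}(1,\,1,\,10^4,\,10^4,\,10^4+10^{-3}).
$$
The quadratic with roots $1$ and $10^4+5\times10^{-4}$ gives $E_2(S)<5\times10^{-4}$. By Theorem 2(b), a rank-one update $C$ produces the spectrum
$$
\{1,\ 3,\ 10^4,\ 10^4+10^{-3},\ 2\times10^4\}.
$$
To two decimals the weights $w_x$ are $1.50$, $0.50$, $0.60$, $0.60$ and $0.00$, and their sum is less than $3.21$. Hence $E_4(S+C)>0.31$. For tolerances between $5\times10^{-4}$ and $0.31$, the count rises from two to five. The additional root at $3$ makes the polynomial so steep near $10^4$ that one root no longer suffices there.

### 4.2 Widely Separated Clusters

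Fix $m\ge2$, $k\ge1$ and $0<\beta<1$, and write $D=D_m(k)$. For a large parameter $\Lambda$, put
$$
\Lambda_j=\Lambda^{D^{j-1}},\qquad \delta_j=\Lambda_j^{1-j},\qquad 1\le j\le k.
$$
Let $B_0$ be diagonal with $k$ blocks. Block $j$ has the entries $\Lambda_j(1+i\delta_j)$ for $0\le i<\nu_j$, each repeated $m$ times. The dimension $n=m\sum_j\nu_j$ does not depend on $\Lambda$.

Let $P_f=B_0^{1/2}ZZ^TB_0^{1/2}$, where $Z\in\mathbb R^{n,r}$ is independent of $\Lambda$ and has corresponding row blocks $Z_j$. Put
$$
W_j=Z_j^TZ_j,\qquad V_j=\tau^{-1}I+\sum_{i>j}W_i.
$$
We call $Z$ *regular* if, for each $j$, the eigenvalues $\theta_{j,1},\dots,\theta_{j,r}$ of $V_j^{-1}W_j$ are positive and distinct.

**Lemma 4.** *As $\Lambda\to\infty$, we have $E_k(\Sigma_0)\to0$. If $Z$ is regular, then*
$$
\liminf_{\Lambda\to\infty}E_{D-1}(\Sigma_\beta)\ge1/\mathcal L_1,\qquad \mathcal L_1=\mathcal L\big(\{1,\,1+\theta_{1,1},\dots,1+\theta_{1,r}\}\big).
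$$

*Proof.* The polynomial $\prod_j\big(1-\lambda/(1+\Lambda_j)\big)$ vanishes on the first block of $T_0$. On block $j\ge2$ it is $O\big(\delta_j\prod_{i<j}\Lambda_j/\Lambda_i\big)=O(1/\Lambda)$. This proves the first statement.

We next locate eigenvalues of $B/(1-\beta)=B_0+\tau P_f$. By Theorem 2(a), every diagonal entry of $B_0$ is one of them. Any other number $\xi$ is an eigenvalue exactly when
$$
\det\big(\tau^{-1}I+Z^TB_0(B_0-\xi I)^{-1}Z\big)=0.
$$
Put $\xi=\Lambda_j(1+\theta)$. As $\Lambda\to\infty$, the matrix in this determinant tends to $V_j-W_j/\theta$, locally uniformly for $\theta>0$. The limiting determinant changes sign at each $\theta_{j,i}$. Thus there are eigenvalues $\Lambda_j(1+\theta_{j,i}+o(1))$.

It follows that, for each $j$, $\Sigma_\beta$ contains a set $\mathcal X_j$ of $\nu_j+r$ points, namely
$$
1+(1-\beta)\Lambda_j(1+i\delta_j)\quad(0\le i<\nu_j),\qquad 1+(1-\beta)\Lambda_j(1+\theta_{j,i}+o(1))\quad(1\le i\le r).
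$$
Their union $\mathcal X$ has $D$ points. We estimate $w_x$ for $x\in\mathcal X_j$. Factors coming from $\mathcal X_i$ with $i>j$ tend to one. In particular, the weights on $\mathcal X_1$ have total $\mathcal L_1+o(1)$.

For $j\ge2$, each of the $D_{j-1}$ points in the lower sets contributes a factor $O(\Lambda_{j-1}/\Lambda_j)$. At most $\nu_j-1$ factors from $\mathcal X_j$ are $O(1/\delta_j)$, and the others are bounded. Hence
$$
w_x=O\Big(\Lambda_{j-1}^{D_{j-1}}\,\Lambda_j^{(j-1)(\nu_j-1)-D_{j-1}}\Big).
$$
By Definition 2, the integer $(j-1)(\nu_j-1)-D_{j-1}$ is negative. Since $\Lambda_j=\Lambda_{j-1}^D$ and $D>D_{j-1}$, we obtain $w_x\to0$. Therefore $\mathcal L(\mathcal X)\to\mathcal L_1$, and Lemma 1(b) completes the proof. ∎

We can now solve Problem 1.

**Theorem 6.** *For all $m\ge2$, $k\ge1$ and $\beta,\epsilon\in(0,1)$, there is a problem with $m$ members such that*
$$
N_0(\epsilon)=k,\qquad N_\beta(\epsilon)=D_m(k).
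$$
*The bound in Theorem 3 is likewise attained for every rank, count and tolerance.*

*Proof.* Given $\rho>1$, choose $Z_k,\dots,Z_1$ in turn so that
$$
W_j=V_j^{1/2}\operatorname{diag}(\rho,\rho^2,\dots,\rho^r)V_j^{1/2}.
$$
This is possible because each block has more than $r$ rows. Then $\theta_{j,i}=\rho^i$.

As $\rho\to\infty$, the weight of the point $1$ in $\mathcal L_1$ tends to one and the other weights tend to zero. Fix $\rho$ with $\mathcal L_1<1/\epsilon$. For large $\Lambda$, Lemma 4 gives $N_0(\epsilon)\le k$ and $N_\beta(\epsilon)\ge D_m(k)$. Since $D_m$ is strictly increasing, Theorem 5 forces equality in both. The pair $\bar T_\beta$, $T_\beta$ gives the last statement. ∎

It is proposed in [4] to choose the weight that gives the best conditioning. The same construction shows that this choice can be much slower than both endpoints.

**Corollary 1.** *For all $m\ge2$, $k\ge1$ and $\beta,\epsilon\in(0,1)$, there is a problem in which $\beta$ is the unique weight minimising $\kappa(S_{P4D})$, while*
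$$
N_0(\epsilon)\le k+1,\qquad N_1(\epsilon)\le m-1,\qquad N_\beta(\epsilon)\ge D_m(k).
$$

*Proof.* In the proof of Theorem 6, require also that $(1-\beta)(1+\rho^r)>1$. The function $g(b)=\lambda_1((1-b)B_0+bP_f)$ is convex, and $g(\beta)>g(0)$ for large $\Lambda$. Thus $g$ is strictly increasing on $[\beta,1]$.

Append one observed, uncorrelated variable with climatological variance $\Lambda_*=g(\beta)/(1-\beta)$ and no ensemble spread. The condition number at weight $b$ becomes
$$
1+\max\{g(b),\,(1-b)\Lambda_*\},
$$
which has its unique minimum at $b=\beta$. The new eigenvalue of $T_0$ is the largest, so one additional root removes it without increasing the polynomial on the rest of the spectrum. The set $\Sigma_\beta$ loses no points, and $N_1(\epsilon)\le m-1$ always holds. ∎

For small tolerances, neither the ensemble nor the innovation has to be specially chosen.

**Theorem 7.** *Fix $m\ge2$, $k\ge1$ and $\beta,\eta\in(0,1)$. There is $\epsilon_0>0$ such that, for each $0<\epsilon\le\epsilon_0$, some $B_0$ with $N_0(\epsilon)\le k$ has the following property. If the $m$ members are independent samples from $\mathcal N(0,B_0)$, and $d\sim\mathcal N(0,I)$ is independent of them, then with probability at least $1-\eta$ CG takes exactly $D_m(k)$ iterations to reach relative error $\epsilon$ in (1).*

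*Proof.* We use the matrix $B_0$ above. The sample covariance has the law of $B_0^{1/2}ZZ^TB_0^{1/2}$, where $Z$ has independent $\mathcal N(0,1/r)$ entries. Conditionally on $V_j$, the Wishart matrix $W_j$ has a density on the positive definite cone. Hence $Z$ is almost surely regular.

Let $b_i$ be the eigenvalues of $B$, and let $\zeta_i$ be the coordinates of $d$ in an orthonormal eigenbasis. The vector $\zeta$ is standard normal and independent of $Z$. The squared energy norm of the error associated with a residual polynomial $p$ is
$$
\sum_i\frac{b_i}{1+b_i}\,\zeta_i^2\,p(1+b_i)^2.
$$
For large $\Lambda$ all $b_i\ge1$. The relative error after $D-1$ iterations is then at least
$$
\frac{\min_i|\zeta_i|}{\sqrt2\,\|\zeta\|}\,E_{D-1}(\Sigma_\beta).
$$
By Lemma 4, the probability that $E_{D-1}(\Sigma_\beta)\ge1/(2\mathcal L_1)$ tends to one. The variable $\min_i|\zeta_i|/(2\sqrt2\,\|\zeta\|\mathcal L_1)$ is almost surely positive, and its law does not depend on $\Lambda$. Choose $\epsilon_0<1$ so that it exceeds $\epsilon_0$ with probability at least $1-\eta/2$.

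Given $\epsilon\le\epsilon_0$, a sufficiently large $\Lambda$ now gives $N_0(\epsilon)\le k$ and, with probability at least $1-\eta$, a count of at least $D$. Theorem 5 shows that the count is at most $D$. ∎

### 4.3 Polynomial Condition Number

The condition numbers in section 4.2 are extremely large. We next show that this is not the source of the logarithm.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For each $m\ge2$, all sufficiently large $k$ (depending on $m$) and each $\beta\in(0,1)$, there is a problem with $m$ members such that, at weight $\beta$, $\kappa(S_{P4D})=4(mk)^4$, and*
$$
E_k(\Sigma_0)\le4k^{-2},\qquad E_j(\Sigma_\beta)\ge\tfrac45\quad\text{for all }j\le c\,mk\log k.
$$

*Proof.* The number $m$ is fixed throughout. We construct a set $\mathcal X$, bound $\mathcal L(\mathcal X)$, and then realise $\mathcal X$ as a hybrid spectrum.

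*Step 1: integrals.* Let $\phi(u)=\log|1-u^{-4}|$. Factoring $1-u^{-4}=(1-u^{-2})(1+u^{-2})$ gives $\int_0^\infty\phi=0+\pi=\pi$.

The function $\phi$ is positive on $(0,3/4]$. Since $u^{-4}-1\ge4(1-u)$, its negative part has integral at most $1/4$ on $(3/4,1)$. On $(1,\infty)$ this integral is $\sum_{i\ge1}1/(i(4i-1))\le\pi^2/18$. Hence $\int_0^\infty|\phi|<5$. Define the absolute constant $\gamma>0$ by
$$
\gamma\int_0^\infty|\phi(u)\log u|\,du=\tfrac12 .
$$

Put $t_j=1+m(j-1)$. For $\psi=\phi$, $|\phi|$ or $|\phi\log u|$, as $s\to\infty$ through the integers,
$$
\sum_{j\ge1,\ t_j\ne s}\psi(t_j/s)=\frac sm\int_0^\infty\psi+o(s). \tag{4}
$$
These Riemann sums converge because $\psi$ has at most squared-logarithmic singularities at $0$ and $1$, the nodes stay at distance at least $1/s$ from these points, and $\psi=O(u^{-3})$ at infinity.

*Step 2: the nodes.* Let $z_j=t_j^4$ and $p(\lambda)=\prod_{j\le k}(1-\lambda/z_j)$. For integers $1\le s\le mk$, define
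$$
\Pi(s)=\prod_{j\le k,\ t_j\ne s}|1-s^4/t_j^4|,\qquad e(s)=\big\lfloor\gamma m\log_+(s/\sqrt k)\big\rfloor ,
$$
where $\log_+=\max(\log,0)$.

Terms with $j>k$ in (4) are negative for $\psi=\phi$, so $\log\Pi(s)\ge\pi s/m+o(s)$ uniformly in $k$. For large $k$, therefore, $e(s)>0$ implies $s>\sqrt k$, $\Pi(s)\ge1$ and $e(s)\le s$.

Let $\mathcal X$ consist of the points $s^4$ for $1\le s\le mk$, together with the points
$$
z_j(1+i\delta_j),\qquad 1\le j\le k,\quad1\le i\le e(t_j),\qquad\text{where now }\ \delta_j=t_j^{-5}/\Pi(t_j).
$$
Each point has the form $s^4(1+\xi)$ with $0\le\xi\le s^{-4}$, and we call $s$ its index. We have $\xi=0$ unless $s>\sqrt k$. Also $|\mathcal X|=O(k\log k)$ and, with $c=\gamma/5$ and $k$ large,
$$
|\mathcal X|\ge\frac k2\Big\lfloor\gamma m\log\frac{\sqrt k}{2}\Big\rfloor\ge c\,mk\log k+1 .
$$

If $x=s^4(1+\xi)$ and $y=t^4(1+\xi')$ are points with different indices, then
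$$
\left|\frac{1-x/y}{1-s^4/t^4}-1\right|\le\frac{s}{|s-t|}\,|\xi-\xi'|\le s\xi+2t\xi'\le3k^{-3/2}.
$$
Thus, in any product over distinct such $y\in\mathcal X$, we may replace $1-x/y$ by $1-s^4/t^4$ at the cost of an overall factor $1+o(1)$, uniformly in $x$.

Let $\mathcal E$ be the set of points whose index is one of the $t_j$. For $x=z_j(1+\xi)\in\mathcal E$, we obtain
$$
|p(x)|=(1+o(1))\,\xi\,\Pi(t_j)\le2k^{-2}. \tag{5}
$$

*Step 3: the weights.* For a point $x$ of index $s$,
$$
w_x^{-1}=(1+o(1))\,\Phi(s)\,\Pi(s)^{e(s)}\,\Omega_x\,\exp\Delta(s).
$$
Here $\Omega_x$ is the product of $|1-x/y|$ over the other points of index $s$, and
$$
\Phi(s)=\prod_{t\le mk,\ t\ne s}|1-s^4/t^4|,\qquad \Delta(s)=\sum_{j\le k,\ t_j\ne s}\big(e(t_j)-e(s)\big)\phi(t_j/s).
$$
We bound these factors in turn.

- Extending $\Phi(s)$ to all positive integers $t\ne s$ only decreases it. The product formulae for $\sin$ and $\sinh$ give $\Phi(s)\ge\sinh(\pi s)/(4\pi s)$.
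- If $s=t_j$, then $\Omega_x\ge(\delta_j/2)^{e(s)}$. Otherwise $\Omega_x=1$ and $\Pi(s)^{e(s)}\ge1$. In both cases $\Pi(s)^{e(s)}\Omega_x\ge(2s^5)^{-e(s)}$, where $e(s)\le\gamma m\log s$.
- We have $|e(t)-e(s)|\le1+\gamma m|\log(t/s)|$. By (4) and $m\ge2$, it follows that $|\Delta(s)|\le(5/m+1/2)s+o(s)\le3s+o(s)$, uniformly in $k$.

Since $\pi-3>1/10$, we obtain $w_x\le C_m\exp(-s/10)$, with $C_m$ independent of $k$. There are at most $1+\gamma m\log s$ points of index $s$.

For fixed $s$ and $k\to\infty$, eventually $e(s)=0$, and
$$
|\Delta(s)|\le\gamma m\sum_{t>\sqrt k}|\phi(t/s)|\log t\to0.
$$
Dominated convergence now gives
$$
\limsup_{k\to\infty}\mathcal L(\mathcal X)\le\sum_{s\ge1}\frac{4\pi s}{\sinh\pi s}=1.188\ldots<\frac54 .
$$
By Lemma 1(b), $E_j(\mathcal X)\ge4/5$ for $j\le c\,mk\log k$ when $k$ is large.

*Step 4: the matrices.* Let $S$ be the direct sum of a diagonal matrix with spectrum $\mathcal E$ and $r$ copies of $\operatorname{diag}(z_1,\dots,z_k)$. By Theorem 2(b), a positive rank-one update of the $i$th copy gives it the eigenvalues $(t_j+i)^4$, $1\le j\le k$. Let $C$ be the sum of these $r$ updates. Then $S+C$ has spectrum $\mathcal X$. Put
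$$
B_0=\frac{4S-I}{1-\beta},\qquad P_f=\frac{4C}{\beta}.
$$
Then $T_\beta=4(S+C)$. This gives the stated condition number and the bound on $E_j(\Sigma_\beta)$.

Finally, $T_0=(4S-\beta I)/(1-\beta)$ and $p(\beta/4)\ge1-\frac14\sum_{t\ge1}t^{-4}>\frac12$. By (5), the polynomial
$$
p\Big(\frac{(1-\beta)\lambda+\beta}{4}\Big)\Big/p(\beta/4)
$$
shows that $E_k(\Sigma_0)\le4k^{-2}$. ∎

Polynomial growth of the condition number is necessary here. By the usual Chebyshev estimate, $E_j\ge4/5$ requires $\kappa$ to be at least a constant multiple of $j^2$.

## 5 Comparison with a Block Krylov Routine

We finally ask whether the logarithm belongs to the problem or to CG. Consider the observation-space system $T_\beta y=d$, with $d$ in the range of $G$ and errors measured in the $T_\beta$-norm. By Theorem 1, CG has the same worst-case count $N_\beta(\epsilon)$ on this system.

Let $A=GB_0G^T$ and $Y=GX_f$, and suppose that $Y$ has been formed. We use a block Krylov space, as in the block CG method [15]. Projection onto a space that does not depend on the weight was used for mixed priors by Cho et al. [16].

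**Theorem 9.** *Let $k=N_0(\epsilon)$, and let $\mathcal V$ be spanned by $A^id$ and the columns of $A^iY$, for $0\le i<k$. For every $\beta\in[0,1)$, the Galerkin solution of $T_\beta y=d$ in $\mathcal V$ has relative error at most $\epsilon$ in the $T_\beta$-norm. It requires at most $mk$ products with $A$.*

*Proof.* Since $Y$ has rank at most $r$, the dimension of $\mathcal V$ is at most $mk$. One product with each basis vector determines the Galerkin matrix.

By the proof of Theorem 5, there is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and $\|p(\bar T_\beta)\|\le\epsilon$. Define $M$ by $M^{-1}=(I-p(\bar T_\beta))\bar T_\beta^{-1}$. This is a positive definite polynomial in $A$ of degree less than $k$, and
$$
(1-\epsilon)M\preceq\bar T_\beta\preceq(1+\epsilon)M.
$$
The same inequalities therefore hold with $M+\beta YY^T$ in place of $M$ and $T_\beta$ in place of $\bar T_\beta$. Hence $\tilde y=(M+\beta YY^T)^{-1}d$ satisfies $\|\tilde y-y\|_{T_\beta}\le\epsilon\|y\|_{T_\beta}$.

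The Woodbury formula shows that $\tilde y\in\mathcal V$, and the Galerkin solution is at least as accurate. ∎

On the observation-space systems from Theorem 6, worst-case CG therefore uses more products than the block routine, by a factor of order $\log k$.

## 6 Summary

We have bounded the CG iteration count of Hybrid 4D-Var directly in terms of the count without the ensemble. In exact arithmetic and without localisation, our findings are as follows.

- With CVT, an ensemble of $m$ members raises the worst-case count from $k$ to at most $D_m(k)$, which has order $mk\log k$. This value is attained for every weight and tolerance in $(0,1)$.
- The same function is the sharp bound for a general positive semidefinite update of rank $m-1$. The doubling property of exact solution under rank-one updates fails at every tolerance in $(0,1)$.
- For suitable $B_0$ and small tolerances, the bound is attained with high probability by an ensemble sampled from $B_0$ and a random innovation. For fixed $m$ and large $k$, the order $mk\log k$ already occurs with condition number $4(mk)^4$.
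- The best-conditioned weight can require $D_m(k)$ iterations when the two endpoints require at most $k+1$ and $m-1$.
- Without preconditioning, the count grows at most logarithmically in $1/(1-\beta)$, with constants that do not involve the dimension explicitly.
- In observation space, a block Krylov routine needs at most $mk$ products.

The lower bounds use very narrow eigenvalue clusters, and we do not claim that they describe the SOAR examples of [4] or operational systems. The upper bounds hold for all spectra, but they do not cover rounding errors, which can strongly delay the removal of outlying eigenvalues [17]. Localisation destroys the low rank of $P_f$ and would require a different analysis.
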